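\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norml}[1]{\langle #1 \rangle}
\newcommand{\boole}[1]{\mathbf{1}\{#1\}}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\PPM}{PPM}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\title{Every Code Is Dominated \\ by a Universal Backward Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Suppose that we use a good compression method to learn the
  distribution of the next symbol given the whole past. Do the
  estimates settle on the truth as we read more of the past? We show
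  that they need not, but that this can be repaired almost for free.
  For every probability measure $R$ on sequences over a finite
  alphabet and every $\epsilon>0$, we construct a measure
  $Q\ge(1-\epsilon)R$ whose forecasts, as a function of the length of
  the past, obey martingale-type jump and maximal inequalities under
  every stationary source. If $R$ is a computable code that is
  universal in expectation, the forecasts converge to the true
  conditional distribution on all Martin-L\"of random points. The
  worst error of their Ces\`aro means after time $n$ is controlled by
  the redundancy rate of $R$ at time $n$. This gives a solution of
  Cover's backward estimation problem that runs in polynomial time and
  attains the minimax rate for Markov chains of every order $k\ge 2$.
  The repair is needed: the Prediction by Partial Matching (PPM)
  measure is not a universal backward estimator, even after Ces\`aro
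  averaging, contrary to a claim in the literature.
  \\
  \textbf{Keywords}: universal coding; backward estimation; stationary
  processes; maximal inequalities; defensive forecasting; algorithmic
  randomness
  \\
  \textbf{MSC 2020}: 94A29, 62M20, 60G10, 03D32
\end{abstract}

\section{Introduction}
\label{secIntro}

A forecaster is shown the last $n$ symbols
$X_{-n}^{-1}=(X_{-n},\ldots,X_{-1})$ emitted by an unknown stationary
source $P$ and is asked for the distribution of the next symbol $X_0$.
The ideal answer is $p:=P(\cdot|X_{-\infty}^{-1})$. Cover
\cite{Cover75} asked whether one method can produce answers that tend
to $p$ almost surely for every stationary ergodic source. Such a method
is called a universal backward estimator. Ornstein \cite{Ornstein78}
showed that it exists, whereas Bailey \cite{Bailey76} showed that the
analogous forward problem has no solution.

Further backward estimators were found by Algoet
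\cite{Algoet92,Algoet99} and by Morvai, Yakowitz, and Gy\"orfi
\cite{MYG96}. The classical schemes are known for their enormous demand
for data \cite{MYA97,MorvaiWeiss05}. For a source of positive entropy,
the scheme of \cite{MYG96} averages $k$ symbols taken from a record
whose length is a tower of exponentials of height about $k$. Morvai,
Yakowitz, and Algoet \cite{MYA97} proposed far more economical
estimators, some of them built from universal codes, but proved only
convergence in mean. Ces\`aro means of the forecasts of suitable codes
are even minimax optimal for Markov chains, as shown by Han, Jana, and
Wu \cite{HanJanaWu}. We know of no earlier estimator that has been
shown to combine these rates with almost sure convergence for all
stationary sources.

The links between coding and prediction were charted by D\k{e}bowski
and Steifer \cite{DS} on Martin-L\"of random points, see also
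\cite{Leshem26}. They showed that universal backward estimators and,
under a mild condition, universal codes yield forecasts which are
correct on time average, and that such forecasts yield optimal guesses.
The implication missing from their chart leads from codes to backward
estimators. D\k{e}bowski \cite[Theorem 7]{Debowski23} later stated that
the Ces\`aro means of the forecasts of any code that is universal in
expectation tend to $p$ almost surely. The proof moves a limit under an
expectation without showing that the limit exists. We will see that the
statement is false already for the PPM measure
\cite{ClearyWitten84,Ryabko88}, the main example in both papers.

Our main result is that the missing implication holds after an
arbitrarily cheap correction of the code. For any probability measure
$R$ and any $\epsilon>0$, we construct a measure $Q$ such that
\begin{align}
  Q(w)\ge(1-\epsilon)R(w)\quad\text{for all strings $w$}.
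\end{align}
Thus the correction costs a fraction of a bit in total, on every input.
Let $q_n:=Q(\cdot|X_{-n}^{-1})$ and
$\bar q_n:=\frac1n\sum_{m<n}q_m$. Under \emph{every} stationary source
$P$, the expected number of jumps of size $\delta$ in the sequence
$(q_n)$ is $O(\delta^{-2}\ln\ln\delta^{-1})$ as $\delta\to0$, and
\begin{align}
  \label{MaximalIntro}
  \mean\sup_{m\ge n}\KL(p\|\bar q_m)\le
  4\left[\frac{\mean[-\ln R(X_1^n)]}{n}-h_P\right]
  +O\left(\frac{\ln\ln n}{n}\right).
\end{align}
Here $\KL$ is the Kullback-Leibler divergence, $h_P$ is the entropy
rate, and the implied constants depend only on $\epsilon$ and the
alphabet. The new feature of (\ref{MaximalIntro}) is the supremum under
the expectation. It turns any redundancy bound into a rate of almost
sure convergence. If $R$ is computable and universal in expectation,
then $q_n\to p$ on every Martin-L\"of random point of every stationary
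measure, ergodic or not. For $R=\PPM$, the estimator runs in polynomial
time and (\ref{MaximalIntro}) matches the lower bounds of
\cite{HanJanaWu}, which concern a single sample size.

The proofs do not use recurrence times. Consider the array of forecasts
$Q(\cdot|X_s^{t-1})$. A code length is a sum along a row, where the
start $s$ is fixed. Backward estimation concerns a column, where the
target $t$ is fixed. By stationarity, row sums and column sums have the
same expectation. We design rules which amend a forecast using the
forecasts made from shorter pasts, and which gain whenever a column
oscillates. Then we choose $Q$ so that no rule gains more than a
constant along any row.

Several ingredients are known. The measure $Q$ comes from the fixed
point argument of defensive forecasting, which goes back to Levin
\cite{Levin76} and Vovk, Takemura, and Shafer \cite{VTS05}. We use it
in the form for experts who see the learner's forecast \cite{CKZV10}.
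Calibrating a given forecaster without loss of accuracy is also the
theme of \cite{FosterHart23}. Deriving martingale inequalities from
deterministic ones follows the approach of \cite{ABPST13}. What we add
is the use of these tools across the length of the past, which is not
the direction in which the forecaster learns.

The paper is arranged as follows. Section \ref{secPreliminaries} fixes
the notation and recalls facts about redundancy and random points. In
Section \ref{secMain}, we construct $Q$ (Subsection \ref{secCorrect}),
prove the maximal and jump inequalities (Subsections \ref{secMaximal}
and \ref{secJump}), and deduce convergence (Subsection
\ref{secBackward}). We end with the PPM measure, first with the
correction (Subsection \ref{secPPM}) and then without it (Subsection
\ref{secCounter}).

\section{Preliminaries}
\label{secPreliminaries}

This section collects our conventions and the known facts that we need.

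\subsection{Notation}

The alphabet $\X$ has $D\ge2$ elements and $\lambda$ is the empty
string. A source $P$ is a stationary probability measure on
$\X^{\mathbb Z}$, with coordinates $X_i$ and expectation $\mean$.
Letters $R$ and $Q$ denote probability measures on $\X^{\mathbb N}$,
which need not be stationary and which we identify with codes. We write
$R(w)$ for the probability that the sequence starts with a string $w$,
and $R(a|w):=R(wa)/R(w)$. In $R(a|X_{-n}^{-1})$, the random string
$X_{-n}^{-1}$ is substituted for $w$. Entropies are measured in nats.

Let $\Delta$ be the set of strictly positive probability vectors on
$\X$. For strictly positive vectors $c$ and $f$, we denote the
coordinatewise minimum and maximum by $c\wedge f$ and $c\vee f$, and we
put $\abs{c}:=\sum_a c(a)$ and $\norml{c}:=c/\abs{c}$. The divergence
of a probability vector $p$ from an unnormalized vector $c$ is
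\begin{align}
  \label{KL}
  \KL(p\|c):=\sum_{a\in\X}
  \left[p(a)\ln\frac{p(a)}{c(a)}-p(a)+c(a)\right].
\end{align}
Each term is a nonnegative convex function of $c(a)$.

\subsection{Stationary measures and redundancy}

For a stationary $P$, let $p:=P(\cdot|X_{-\infty}^{-1})$. The
conditional entropies $h_{k,P}:=\mean[-\ln P(X_0|X_{-k}^{-1})]$
decrease to the entropy rate $h_P=\mean[-\ln p(X_0)]$.
\begin{Definition}[redundancy]
  The redundancy of $R$ for a stationary $P$ is
  \begin{align}
    \rho_n(P,R):=\mean[-\ln R(X_1^n)]-nh_P.
  \end{align}
  We call $R$ universal in expectation if $\rho_n(P,R)=o(n)$ for every
  stationary $P$.
\end{Definition}

For a measure $Q$ with conditional distributions in $\Delta$, we put
\begin{align}
  q_m:=Q(\cdot|X_{-m}^{-1}),\qquad
  \bar q_n:=\frac1n\sum_{m=0}^{n-1}q_m.
\end{align}
The chain rule and stationarity give
$\rho_n(P,Q)=\sum_{m<n}\mean\KL(p\|q_m)$. Hence $\rho_n(P,Q)$ is
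nondecreasing in $n$ and, by convexity,
\begin{align}
  \label{Cesaro}
  \mean\KL(p\|\bar q_n)\le\rho_n(P,Q)/n.
\end{align}
This is the known route from coding to estimation in mean
\cite{MYA97,HanJanaWu,Debowski23}.

\subsection{Random points and known effectivizations}

We use randomness for uncomputable measures as in \cite{DS}. Let $s$ be
a representation of $P$, so that probabilities of cylinders can be
computed to any precision with oracle $s$. An event is $s$-c.e.\ if it
is a union of cylinders that can be enumerated with oracle $s$. A point
is $1$-$(s,P)$-random if it avoids $\bigcap_iU_i$ for all uniformly
$s$-c.e.\ events $U_i$ with $P(U_i)\le2^{-i}$. It is $1$-$P$-random, or
Martin-L\"of random, if this holds for some representation $s$.

\begin{Proposition}[known effectivizations]
  \label{theoKnown}
  Let $P$ be stationary and let $x$ be a $1$-$(s,P)$-random point.
  \begin{enumerate}
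  \item[(a)] If events $U_i$ are uniformly $s$-c.e.\ and
    $\sum_iP(U_i)<\infty$, then $x$ lies in finitely many of them.
  \item[(b)] The limit $p=\lim_nP(\cdot|X_{-n}^{-1})$ exists at $x$.
  \item[(c)] Let $P$ be ergodic and let $T$ be the shift. If
    $Z_n\ge0$ are uniformly $s$-computable, converge almost surely,
    and $\mean\sup_nZ_n<\infty$, then
    $\frac1n\sum_{i<n}Z_i(T^ix)\to\mean\lim_nZ_n$.
  \item[(d)] Every $s$-c.e.\ event of probability one contains $x$.
  \end{enumerate}
\end{Proposition}
Claims (a)--(c) are the effective Borel-Cantelli lemma, L\'evy law, and
Breiman ergodic theorem \cite[Propositions 3, 5, and 7]{DS}. For (d),
enumerate the event until a finite union of cylinders has probability
above $1-2^{-i}$, and let $U_i$ be the complement of this union.

\section{Main results}
\label{secMain}

From now on, $R$ is an arbitrary probability measure and
$\epsilon\in(0,1/2]$ is rational.

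\subsection{Corrected measures}
\label{secCorrect}

We begin with the rules that amend forecasts. One should think of $f_m$
below as the forecast of a fixed symbol made from the $m$ symbols
before it.
\begin{Definition}[corrector]
  A corrector is a map $\Gamma$ that sends each finite sequence
  $f_0,\ldots,f_m\in\Delta$ to a vector in $\Delta$ and is continuous
  in $f_m$. For a measure $Q$ with conditional distributions in
  $\Delta$, the measure $Q^\Gamma$ is given by
  \begin{align}
    Q^\Gamma(\cdot|x_1^m):=\Gamma\big(Q(\cdot|\lambda),Q(\cdot|x_m),
    Q(\cdot|x_{m-1}^m),\ldots,Q(\cdot|x_1^m)\big).
  \end{align}
\end{Definition}

For each $j\ge0$, we use $D+3$ correctors of \emph{level} $j$. Put
$n:=2^j$. For $m<n$, each of them is idle, that is, it returns $f_m$.
For $m\ge n$, they act as follows.
\begin{enumerate}
\item The \emph{lower corrector} returns $\norml{c_m^-\vee f_m}$ and
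  the \emph{upper corrector} returns $\norml{c_m^+\wedge f_m}$, where
  $c_n^-=c_n^+:=\frac1n\sum_{i<n}f_i$ and
  \begin{align}
    \label{Envelopes}
    c_{m+1}^-:=\frac{mc_m^-+(c_m^-\wedge f_m)}{m+1},\qquad
    c_{m+1}^+:=\frac{mc_m^++(c_m^+\vee f_m)}{m+1}.
  \end{align}
\item The \emph{minimum corrector} returns $\norml{c_m\vee f_m}$, where
  $c_m:=f_0\wedge\ldots\wedge f_{m-1}$.
\item There is one \emph{jump corrector} for each $a\in\X$. Put
  $y_m:=f_m(a)$ and $z_{n-1}:=y_{n-1}$. Let $z_m$ be the point of the
  interval $[y_m-2^{-j},y_m+2^{-j}]$ nearest to $z_{m-1}$, and let
  $\phi_m:=z_m-z_{m-1}$. The corrector returns
  \begin{align}
    \label{JumpCorrector}
    b\mapsto f_m(b)\left[1+\tfrac12\phi_m\big(y_m-\boole{b=a}\big)\right].
  \end{align}
  Since $z_m$ lies between $z_{m-1}$ and $y_m$, we have $z_m\in[0,1]$
  and $\abs{\phi_m}\le1$. Hence (\ref{JumpCorrector}) belongs to
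  $\Delta$.
\end{enumerate}
A corrector of level $j$ gets the weight
$\omega_\Gamma:=[(D+3)(j+1)(j+2)]^{-1}$. These weights sum to one. We
also put
\begin{align}
  \Lambda_j:=\ln\frac{4(D+3)(j+1)(j+2)}{\epsilon}.
\end{align}

The measure $Q$ will be, nearly, a mixture of $R$ and of the amended
versions of $Q$ itself.
\begin{Theorem}[corrected measure]
  \label{theoCorrected}
  There is a measure $Q$ with rational conditional distributions in
  $\Delta$ such that for all strings $w$, all $j$, and all correctors
  $\Gamma$ of level $j$,
  \begin{align}
    \label{Domination}
    Q(w)\ge(1-\epsilon)R(w),\qquad Q(w)\ge e^{-\Lambda_j}Q^\Gamma(w),
  \end{align}
  and $Q(a|\lambda)\ge\epsilon/(4D)$ for all $a$. If $R$ is computable,
  then so is $Q$. If $R$ has rational values computable in polynomial
  time, then so has $Q$, for fixed $D$ and $\epsilon$.
\end{Theorem}
\begin{proof}
  Put $\delta_m:=\epsilon/[2(m+1)(m+2)]$ and
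  $\Delta_m:=\{f\in\Delta:\min_af(a)\ge\delta_m/D\}$. We define
  $Q(\cdot|w)$ by induction on the length $m$ of $w$. The values for
  shorter strings determine all numbers $Q^\Gamma(w)$, and hence
  \begin{align}
    M(w):=\left(1-\frac\epsilon2\right)R(w)
    +\frac\epsilon2\sum_\Gamma\omega_\Gamma Q^\Gamma(w)>0.
  \end{align}
  They also determine the forecasts $f_0,\ldots,f_{m-1}$ that $Q$ makes
  from the proper suffixes of $w$. For $f\in\Delta_m$, define a
  probability vector $\Psi(f)$ by
  \begin{align*}
    \Psi(f)(a):=\frac{1}{M(w)}\Big[\left(1-\frac\epsilon2\right)R(wa)
    +\frac\epsilon2\sum_\Gamma\omega_\Gamma Q^\Gamma(w)\,
    \Gamma(f_0,\ldots,f_{m-1},f)(a)\Big].
  \end{align*}
  The correctors of levels $j$ with $2^j>m$ have been idle so far.
  Together they contribute a known rational multiple of $Q(w)f(a)$. So
  the sum is in effect finite and $\Psi$ is continuous.

  The map $f\mapsto(1-\delta_m)\Psi(f)+\delta_m/D$ sends the compact
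  convex set $\Delta_m$ to itself. By the Brouwer theorem, it has a
  fixed point. This point satisfies
  \begin{align}
    \label{Slack}
    f(a)>(1-\delta_m)\Psi(f)(a)\quad\text{for all $a\in\X$},
  \end{align}
  with the margin $\delta_m/D$. By continuity, (\ref{Slack}) holds for
  some rational $f\in\Delta_m$, which we take as $Q(\cdot|w)$. Then
  $M(wa)=M(w)\Psi(f)(a)$, so
  \begin{align}
    \frac{Q(wa)}{M(wa)}\ge(1-\delta_m)\frac{Q(w)}{M(w)}.
  \end{align}
  Since $Q(\lambda)=M(\lambda)=1$ and $\sum_m\delta_m=\epsilon/2$, we
  get $Q\ge(1-\epsilon/2)M$. This implies (\ref{Domination}).

  If $R$ is computable, then (\ref{Slack}) is semidecidable and $f$ can
  be found by search. For the last claim, note that each corrector is
  Lipschitz in $f\in\Delta_m$ with constant $O(1/\delta_m)$. Indeed,
  the only normalizing sum that can be below one is
  $\abs{c_m^+\wedge f}$, which is at least $\delta_m/D$ because
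  $\abs{c_m^+}\ge1$. Hence (\ref{Slack}) has a solution on a rational
  grid of mesh proportional to $\delta_m^2$. This grid has polynomially
  many points. To evaluate $Q$ on a string of length $n$, we search the
  grid for each of its $O(n^2)$ substrings, shortest first. Grid points
  have $O(\ln n)$ bits. Every other number is obtained from them and
  from values of $R$ by the displayed recursions, sums, and products,
  and has polynomially many bits.
\end{proof}

We call $Q$ the \emph{correction} of $R$ and keep it fixed. The next
observation carries (\ref{Domination}) from rows to columns. The
\emph{gain} of a corrector $\Gamma$ is the sequence of random variables
\begin{align}
  G_m:=\ln\frac{\Gamma(q_0,\ldots,q_m)(X_0)}{q_m(X_0)}.
\end{align}
\begin{Proposition}[bounded gain]
  \label{theoGain}
  For any stationary $P$, any corrector of level $j$, and any
  $N\ge2^j$, we have $\sum_{m=2^j}^{N}\mean G_m\le\Lambda_j$.
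\end{Proposition}
\begin{proof}
  We have $G_m=0$ for $m<2^j$. Shifting the $m$-th term by $m+1$
  positions and using (\ref{Domination}), we obtain
  \begin{align*}
    \sum_{m=0}^{N}\mean G_m
    =\sum_{m=0}^{N}\mean\ln\frac{Q^\Gamma(X_{m+1}|X_1^m)}{Q(X_{m+1}|X_1^m)}
    =\mean\ln\frac{Q^\Gamma(X_1^{N+1})}{Q(X_1^{N+1})}\le\Lambda_j.
    &\qedhere
  \end{align*}
\end{proof}

\subsection{Maximal inequalities}
\label{secMaximal}

We extend the logarithmic loss to unnormalized positive vectors by
\begin{align}
  \ell(c):=\abs{c}-1-\ln c(X_0).
\end{align}
This function is convex. If $c$ is a function of finitely many past
symbols, then conditioning on the past gives
\begin{align}
  \label{LossKL}
  \mean\ell(c)=h_P+\mean\KL(p\|c).
\end{align}
Since $\ell$ is a sum of functions of single coordinates, we have
$\ell(c\wedge f)+\ell(c\vee f)=\ell(c)+\ell(f)$. Also
$\ell(\norml{c})\le\ell(c)$, because $\ln\abs{c}\le\abs{c}-1$. Hence
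for $f\in\Delta$,
\begin{align}
  \label{Lattice}
  \ell(c\wedge f)-\ell(c)=\ell(f)-\ell(c\vee f)
  \le\ln\frac{\norml{c\vee f}(X_0)}{f(X_0)},
\end{align}
and the same holds with $\wedge$ and $\vee$ exchanged. In words,
whatever we lose by lowering $c$ to the forecast $f$ is gained by a
corrector that raises $f$ to $c$.

\begin{Theorem}[maximal inequality]
  \label{theoMaximal}
  For any stationary $P$ and $n=2^j$,
  \begin{align}
    \label{Doob}
    \mean\sup_{m\ge n}\KL(p\|\bar q_m)
    \le2\mean\KL(p\|\bar q_n)+\frac{2\Lambda_j}{n}.
  \end{align}
  Consequently, for any $n\ge1$,
  \begin{align}
    \label{Rate}
    \mean\sup_{m\ge n}\KL(p\|\bar q_m)
    \le\frac4n\left[\rho_n(P,R)+\Lambda_{\lfloor\log_2n\rfloor}+1\right].
  \end{align}
\end{Theorem}
\begin{proof}
  Consider the vectors (\ref{Envelopes}) of level $j$ for $f_m=q_m$.
  The sequence $c_m^-$ is nonincreasing and $c_m^+$ is nondecreasing.
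  Since $\bar q_{m+1}=(m\bar q_m+q_m)/(m+1)$, induction gives
  $c_m^-\le\bar q_m\le c_m^+$. Thus $c_N^-\le\bar q_m\le c_N^+$ for
  $n\le m\le N$. The terms of (\ref{KL}) are convex and nonnegative, so
  \begin{align}
    \label{Sandwich}
    \max_{n\le m\le N}\KL(p\|\bar q_m)\le\KL(p\|c_N^-)+\KL(p\|c_N^+).
  \end{align}

  Let $G_m$ be the gain of the lower corrector. By convexity and
  (\ref{Lattice}),
  \begin{align}
    \ell(c_{m+1}^-)-\ell(c_m^-)
    \le\frac{\ell(c_m^-\wedge q_m)-\ell(c_m^-)}{m+1}\le\frac{G_m}{m+1}.
  \end{align}
  The factors $1/(m+1)$ are positive and decreasing. By Proposition
  \ref{theoGain} (bounded gain) and summation by parts,
  $\sum_{m=n}^{N-1}\mean G_m/(m+1)\le\Lambda_j/(n+1)$. As
  $c_n^-=\bar q_n$, identity (\ref{LossKL}) yields
  \begin{align}
    \mean\KL(p\|c_N^-)\le\mean\KL(p\|\bar q_n)+\Lambda_j/n.
  \end{align}
  The upper corrector gives the same bound for $c_N^+$. Now
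  (\ref{Doob}) follows from (\ref{Sandwich}) by monotone convergence.

  For an arbitrary $n$, apply (\ref{Doob}) and (\ref{Cesaro}) at the
  power $2^j\in(n/2,n]$. It remains to note that
  $\rho_{2^j}(P,Q)\le\rho_n(P,Q)\le\rho_n(P,R)+\ln2$.
\end{proof}

The same argument extends to $Q$ the bound that Chung \cite{Chung61}
proved for the true conditional probabilities.
\begin{Theorem}[dominated loss]
  \label{theoChung}
  For any stationary $P$,
  \begin{align}
    \mean\sup_{m\ge0}[-\ln q_m(X_0)]\le1+\ln(4D/\epsilon)+\Lambda_0.
  \end{align}
\end{Theorem}
\begin{proof}
  Let $G_m$ be the gain of the minimum corrector of level $0$ and let
  $c_m=q_0\wedge\ldots\wedge q_{m-1}$. By (\ref{Lattice}), we have
  $\ell(c_{m+1})-\ell(c_m)\le G_m$ for $m\ge1$. Hence
  $\mean\ell(c_N)\le\mean\ell(q_0)+\Lambda_0\le\ln(4D/\epsilon)+\Lambda_0$.
  Finally, $\max_{m<N}[-\ln q_m(X_0)]=-\ln c_N(X_0)\le\ell(c_N)+1$, and
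  we let $N\to\infty$.
\end{proof}

Averaging cannot be dropped from (\ref{Rate}). Let $P$ be the fair coin
and let $R$ differ from it only in that bit $n+1$ equals $1$ with
probability $0.9$. The redundancy stays below $1$ at all times. Yet any
$Q\ge0.9R$ satisfies
$\mean q_n(1)\ge0.81\mean[2^{-n}/Q(X_1^n)]\ge0.81$ by the Jensen
inequality.

\subsection{Jump inequality}
\label{secJump}

Although the forecasts $q_m$ may be wrong at isolated times, they
cannot move often. Let $J_\delta(a)$ be the supremum of the numbers $k$
for which there are indices $u_1<v_1\le u_2<\ldots\le u_k<v_k$ with
$\abs{q_{v_i}(a)-q_{u_i}(a)}>\delta$ for all $i$. For a martingale in
$[0,1]$, such as $P(a|X_{-m}^{-1})$, the expected number of these jumps
is $O(\delta^{-2})$. We obtain the same bound up to an iterated
logarithm, with no assumption relating $R$ to $P$. The sequence $z_m$
used below is familiar from the theory of truncated variation
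\cite{Lochowski13}.

\begin{Theorem}[jump inequality]
  \label{theoJump}
  For any stationary $P$, $a\in\X$, and $\delta=4\cdot2^{-j}$,
  \begin{align}
    \mean J_\delta(a)\le16(\Lambda_j+2)/\delta^2.
  \end{align}
\end{Theorem}
\begin{proof}
  Put $n:=2^j$, $\eta:=2^{-j}$, and $Y:=\boole{X_0=a}$. Consider the
  jump corrector of level $j$ for the symbol $a$, applied to $f_m=q_m$.
  Since $\ln(1+u)\ge u-u^2$ for $\abs{u}\le1/2$, its gain satisfies
  \begin{align}
    G_m\ge\tfrac12\phi_m(y_m-Y)-\tfrac14\phi_m^2,\qquad m\ge n.
  \end{align}
  If $\phi_m>0$ then $z_m=y_m-\eta$, and if $\phi_m<0$ then
  $z_m=y_m+\eta$. Thus $\phi_m(y_m-z_m)=\eta\abs{\phi_m}$. Moreover,
  $2\phi_m(z_m-Y)=(z_m-Y)^2-(z_{m-1}-Y)^2+\phi_m^2$. Hence
  \begin{align}
    G_m\ge\tfrac12\eta\abs{\phi_m}
    +\tfrac14\left[(z_m-Y)^2-(z_{m-1}-Y)^2\right].
  \end{align}
  The last term telescopes, so Proposition \ref{theoGain} (bounded
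  gain) gives
  \begin{align}
    \mean\sum_{m\ge n}\abs{\phi_m}\le\frac{2\Lambda_j+1/2}{\eta}.
  \end{align}
  We have $\abs{z_m-y_m}\le\eta$ and $\delta=4\eta$. So a jump with
  $u_i\ge n$ forces $\sum_{u_i<m\le v_i}\abs{\phi_m}>2\eta$. At most
  $n=1/\eta$ jumps have $u_i<n$. Therefore
  $\mean J_\delta(a)\le1/\eta+(\Lambda_j+1/4)/\eta^2\le(\Lambda_j+2)/\eta^2$.
\end{proof}

\subsection{Backward estimators induced by codes}
\label{secBackward}

The jump inequality shows that the forecasts converge, and the maximal
inequality identifies their limit.
\begin{Theorem}[effective backward estimation]
  \label{theoBackward}
  Let $Q$ be the computable correction of a computable measure $R$ and
  let $P$ be stationary. Then $(q_m)$ converges on all $1$-$P$-random
  points. If $\liminf_n\rho_n(P,R)/n=0$, then also:
  \begin{enumerate}
  \item[(a)] $Q(\cdot|X_{-m}^{-1})\to P(\cdot|X_{-\infty}^{-1})$ on all
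    $1$-$P$-random points;
  \item[(b)] $\mean\sup_{m\ge n}\KL(p\|q_m)\to0$;
  \item[(c)] if $P$ is ergodic, $-\frac1n\ln Q(X_1^n)\to h_P$ on all
    $1$-$P$-random points.
  \end{enumerate}
  For an uncomputable $R$, the same holds with ``almost surely'' in
  place of ``on all $1$-$P$-random points''.
\end{Theorem}
\begin{proof}
  By Theorem \ref{theoJump} (jump inequality),
  $\sum_kP(J_\delta(a)\ge k)<\infty$ for each $a$ and each
  $\delta=4\cdot2^{-j}$. So $(q_m)$ converges almost surely. If $Q$ is
  computable, the events $(J_\delta(a)\ge k)$ are uniformly c.e. By
  Proposition \ref{theoKnown}(a), all $J_\delta(a)$ are then finite on
  $1$-$P$-random points, and $(q_m)$ converges there.

  Assume now that $\liminf_n\rho_n(P,R)/n=0$. The supremum in
  (\ref{Rate}) is nonincreasing in $n$, so it tends to zero almost
  surely. Hence $\bar q_m\to p$ almost surely. As $(q_m)$ converges, we
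  get $q_m\to p$ almost surely.

  To pass to random points, fix a representation $s$ of $P$. For each
  symbol $a$, integer $k$, and rational $\delta>0$, the event
  \begin{align}
    \bigcup_{m\ge k}\Big(
    \abs{q_m(a)P(X_{-m}^{-1})-P(X_{-m}^{-1}a)}<\delta P(X_{-m}^{-1})\Big)
  \end{align}
  is $s$-c.e.\ and has probability one. By Proposition
  \ref{theoKnown}(d), on $1$-$(s,P)$-random points we have
  $\liminf_m\abs{q_m(a)-P(a|X_{-m}^{-1})}=0$. Both sequences converge
  there, the second one by Proposition \ref{theoKnown}(b). This proves
  (a).

  Next, $\KL(p\|q_m)\to0$ almost surely, and these variables are
  bounded by $\sum_ap(a)\sup_m[-\ln q_m(a)]$. This bound is integrable
  by Theorem \ref{theoChung} (dominated loss), so (b) follows by
  dominated convergence.

  For (c), put $Z_m:=-\ln q_m(X_0)$, so that
  $-\ln Q(X_1^n)=\sum_{m<n}Z_m\circ T^{m+1}$. The shift preserves
  randomness, $\mean\sup_mZ_m<\infty$, and $\mean\lim_mZ_m=h_P$. Hence
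  Proposition \ref{theoKnown}(c) applies. For an uncomputable $R$, we
  use the classical Breiman theorem instead.
\end{proof}

In the terminology of \cite{DS}, claims (a) and (c) show that the
correction of any computable measure that is universal in expectation
is both a $1$-universal backward estimator and a $1$-universal measure.
Its forecasts are rational, so the most likely symbol is computable. By
\cite[Theorems 7 and 8]{DS}, it is therefore also a $1$-universal
forward estimator and induces a $1$-universal predictor.

\subsection{PPM measure with the correction}
\label{secPPM}

We use the version of PPM from \cite{DS}. The \emph{$k$-context} of a
position $t$ in a string is $x_{t-k}^{t-1}$. For a string $w$ and
$v\in\X^k$, let $N(va)$ be the number of occurrences of $va$ in $w$,
and let $N_v:=\sum_aN(va)$.
\begin{Definition}[PPM measure]
  If $w$ is shorter than $k$, then $\PPM_k(a|w):=1/D$. Otherwise
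  $\PPM_k(a|w):=(N(va)+1)/(N_v+D)$, where $v$ is the suffix of $w$ of
  length $k$. The total measure is
  \begin{align}
    \PPM(w):=\sum_{k=0}^\infty\frac{\PPM_k(w)}{(k+1)(k+2)}.
  \end{align}
\end{Definition}
The values $\PPM(w)$ are rational and computable in polynomial time.
Grouping the factors by context, for $w$ of length at least $k$ we get
\begin{align}
  \label{Laplace}
  \PPM_k(w)=D^{-k}\prod_{v\in\X^k}
  \binom{N_v+D-1}{D-1}^{-1}\frac{\prod_aN(va)!}{N_v!}.
\end{align}

\begin{Theorem}[efficient backward estimation]
  \label{theoEfficient}
  The correction $Q$ of $\PPM$ with $\epsilon=1/2$ is computable in
  polynomial time. For every stationary $P$, both $q_m$ and $\bar q_m$
  tend to $p$ on all $1$-$P$-random points. For an absolute constant
  $C$ and all $n\ge2$,
  \begin{align}
    \label{Oracle}
    \mean\sup_{m\ge n}\KL(p\|\bar q_m)\le
    \inf_{k\ge0}\left[4(h_{k,P}-h_P)+C\,\frac{D^{k+1}\ln n}{n}\right].
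  \end{align}
\end{Theorem}
\begin{proof}
  Let $w$ have length $n$. The binomial coefficient in (\ref{Laplace})
  is at most $(n+1)^{D-1}$. The last fraction is at least
  $\prod_aP(a|v)^{N(va)}$, since a multinomial probability is at most
  one. Hence, for all $n$ and $k$,
  \begin{align}
    \rho_n(P,\PPM)\le n(h_{k,P}-h_P)+D^{k+1}\ln(n+1)+k\ln D+2\ln(k+2).
  \end{align}
  In particular, $\PPM$ is universal in expectation. It remains to
  apply Theorems \ref{theoCorrected}, \ref{theoMaximal}, and
  \ref{theoBackward}.
\end{proof}

For a stationary Markov chain of order $k$, bound (\ref{Oracle}) is
$O(D^{k+1}n^{-1}\ln n)$. It requires no mixing assumption and no
knowledge of $k$. Fix $D$ and $k$ such that $k\ge2$, or $k=1$ and
$D\ge3$. By \cite[Theorems 1 and 5]{HanJanaWu}, the minimax expected
divergence over these chains at the single sample size $n$ is of order
$n^{-1}\ln n$. Thus strong consistency for all stationary sources and
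uniformity in time together cost only a constant factor.

Mixing an arbitrary code with PPM gives the statement in the title.
\begin{Theorem}[domination]
  For every computable measure $R$ and every rational
  $\epsilon\in(0,1/2]$, there is a computable measure
  $Q\ge(1-\epsilon)R$ such that
  $Q(\cdot|X_{-m}^{-1})\to P(\cdot|X_{-\infty}^{-1})$ on all
  $1$-$P$-random points of every stationary measure $P$.
\end{Theorem}
\begin{proof}
  The measure $(1-\epsilon/2)R+(\epsilon/2)\PPM$ is universal in
  expectation. Correct it with parameter $\epsilon/2$ and apply Theorem
  \ref{theoBackward}.
\end{proof}

\subsection{PPM measure without the correction}
\label{secCounter}

We now show that the correction is needed. Let $\X=\{0,1\}$. The
weakness of PPM is that it selects one Markov order for the whole
record. We force it to select a high order, at which a small fraction
of positions have a context never seen before. At these positions the
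forecast is about $1/2$. Repeating this on many scales, we reach a
constant fraction of all positions.

\begin{Proposition}[extension step]
  \label{theoExtension}
  Let $K$ be a power of two and let $x_1^{K-1}$ be a binary string.
  There are a power of two $K'>K$ and an extension $x_1^{K'-1}$ such
  that $x_t=x_{t\bmod K}$ whenever $K\nmid t$, and at least $K'/4$
  positions $t<K'$ satisfy
  \begin{align}
    \label{Bad}
    \frac1n\sum_{m=0}^{n-1}\PPM(x_t|x_{t-m}^{t-1})\le\frac45
    \quad\text{for some $n$ with $K\le n\le t$}.
  \end{align}
\end{Proposition}
\begin{proof}
  Fix a power of two $B$ such that $(4/B)\ln(1+B/2)\le1/(200K)$. Let
  $r$ be a large power of two. Asymptotic notation refers to
  $r\to\infty$ with $K$ and $B$ fixed, and is uniform in all positions.
  Put
  \begin{align}
    \kappa_j:=r^{2j},\quad n_j:=B2^{\kappa_j},\quad
    k_j:=4K\kappa_j,\quad l_j:=12k_j,\quad K':=2^{\kappa_{B+1}}.
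  \end{align}

  \emph{A random extension.} Only the symbols at multiples of $K$ have
  to be chosen. Cut the positions into blocks $[i2^r,(i+1)2^r)$, called
  \emph{rich} for even $i$ and \emph{poor} for odd $i$. A position is
  \emph{free} if it is a multiple of $K$ in a rich block or a multiple
  of $8K$ in a poor block. At the other multiples of $K$ we put $0$.

  For $1\le j\le B$, let
  $\beta_j(t):=\lfloor t/2^{\kappa_j}\rfloor\bmod B$. These numbers
  occupy disjoint groups of binary digits of $t$. Two positions are
  \emph{relatives} if their digits agree outside these groups. Each
  class of relatives has at most $B^B$ members, all congruent modulo
  $2^{r+1}$. The \emph{rank} of a free position $t$ is the largest
  $j\in\{1,\ldots,B\}$ such that $r^{2j-1}$ divides $t$, or $1$ if
  there is none. Relatives of a free position are free and have the
  same rank. With independent fair bits $\xi_0,\xi_1,\ldots$, we set
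  for free $t$
  \begin{align}
    x_t:=\xi_{\pi(t)},\qquad
    \pi(t):=t-\sum_{j=\rank(t)}^B\beta_j(t)2^{\kappa_j}.
  \end{align}
  Only relatives can carry the same variable $\xi_i$. In particular,
  the free positions of one block carry distinct variables.

  Call $u$ \emph{regular} if $u\bmod2^r\ge l_B$. Irregular positions
  have density $o(1)$. If $u$ is regular and $1\le i\le l_B$, then
  $u-i$ lies in the block of $u$, and $u-i$ and $u'-i$ are relatives
  exactly when $u$ and $u'$ are. We will use the following fact.
  \begin{enumerate}
  \item[($*$)] Let $u$ be regular and $k\le l_B$. Suppose that for at
    least $2d$ values $i\in[1,k]$, position $u-i$ is free and $u'-i$
    does not carry the same variable. Then $u$ and $u'$ have the same
    $k$-context with probability at most $2^{-d}$.
  \end{enumerate}
  Indeed, view the equations $x_{u-i}=x_{u'-i}$ for these $i$ as edges
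  of a graph on the variables, with one extra vertex for all constants.
  The graph has no loops and at least $2d$ non-isolated vertices. So it
  contains a forest with $d$ edges, whose equations are independent.

  \emph{Three likely events.} Fix $j\le B$ and a regular position
  $t\in(2n_B,K')$ in a rich block with $\beta_j(t)=0$. We claim that
  the following hold with probability $1-o(1)$.
  \begin{enumerate}
  \item[(A)] No $u\in[t-2n_j+k_j,t)$ has the same $k_j$-context as $t$.
  \item[(B)] If $u,u'\in[t-2n_j+l_j,t)$ have the same $l_j$-context and
    $u$ is regular, then they are relatives.
  \item[(C)] Every rule that guesses a symbol from its $k_j$-context
    errs on at least $n_j/(65K)$ positions in $[t-n_j+k_j,t)$.
  \end{enumerate}

  For (A), the $k_j$-context of $t$ has $4\kappa_j$ free positions. By
  ($*$), it is shared with some non-relative with probability at most
  $2n_j2^{-2\kappa_j}=o(1)$. Now let $u$ be a relative in the given
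  range and let $i$ be the largest index with
  $\beta_i(u)\ne\beta_i(t)$. We have $i\le j$ because $t-u\le2n_j$, and
  $i\ne j$ because $u<t$ and $\beta_j(t)=0$. The context of $t$
  contains $4Kr$ multiples of $r^{2j-1}$. They are free and have rank
  at least $j$, so $\pi$ preserves $\beta_i$ on them. Hence their
  counterparts in the context of $u$ carry different variables. By
  ($*$), relatives contribute at most $B^B2^{-2Kr}=o(1)$.

  For (B), the $l_j$-context of a regular position has at least
  $6\kappa_j$ free positions. By ($*$), the probability of failure is
  at most $(2n_j)^22^{-3\kappa_j}=o(1)$.

  For (C), let $S$ be the set of regular free positions in poor blocks
  within the given range. Then $\abs{S}=(1+o(1))n_j/(16K)$. Their
  $k_j$-contexts agree outside $\kappa_j/2$ free places, so there are
  only $2^{2^{\kappa_j/2}}$ rules to consider. A fixed rule makes
  $\abs{S}/2$ errors on $S$ on average, since each of these symbols is
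  independent of its context. The number of errors depends on at most
  $n_j$ variables, and each of them changes it by at most
  $b:=B^B(k_j+1)$. By the bounded differences inequality
  \cite{McDiarmid89}, it falls below $\abs{S}/4$ with probability at
  most
  \begin{align}
    \exp\left(-\frac{2(\abs{S}/4)^2}{n_jb^2}\right)
    =\exp\left(-\Omega\big(2^{\kappa_j}/\kappa_j^2\big)\right).
  \end{align}
  A union bound over the rules proves the claim.

  \emph{The forecast at $t$.} Assume (A)--(C) and let
  $w:=x_{t-m}^{t-1}$, where $n_j\le m<2n_j$. For $k\le m$, formula
  (\ref{Laplace}) reads
  \begin{align}
    \label{BinaryLaplace}
    -\ln\PPM_k(w)=k\ln2+\sum_v\ln(N_v+1)+\sum_v\ln\binom{N_v}{N(v0)}.
  \end{align}
  The binomial coefficient is at least $2^{\min_aN(va)}$, and
  $\sum_v\min_aN(va)$ is the number of errors of the best rule based on
  $k$-contexts. As $(\ln2)/65>1/100$, event (C) gives
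  \begin{align}
    \label{LowOrders}
    -\ln\PPM_k(w)\ge n_j/(100K)\quad\text{for $k<k_j$}.
  \end{align}

  Now take $k=l_j$. Let $u\in[t-m+l_j,t)$ be regular and not a multiple
  of $r^3$. It is either not free or of rank $1$, so all its relatives
  carry the symbol $x_u$. By (B), its context is always followed by
  this symbol in $w$, and the corresponding binomial coefficient is
  one. The remaining contexts occur $o(n_j)$ times in total. So the
  last sum in (\ref{BinaryLaplace}) is $o(n_j)$.

  To bound the middle sum, we count the number $V$ of contexts with
  $N_v>0$. A position $u\in[t-m+l_j,t)$ has the same context as
  $u-2^{\kappa_j}$, which lies in the same range, unless one of the
  following holds:
  \begin{itemize}
  \item $u$ is among the first $2^{\kappa_j}$ positions of the range;
  \item $\beta_j(u)=0$, which holds for at most $2\cdot2^{\kappa_j}$
    positions;
  \item $u$ is irregular or its context contains a multiple of
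    $r^{2j+1}$, which holds for $o(n_j)$ positions since
    $l_j/r^{2j+1}=48K/r$.
  \end{itemize}
  Hence $V\le4n_j/B$. By concavity, the middle sum is at most
  $V\ln(1+2n_j/V)$, which increases with $V$. By the choice of $B$,
  \begin{align}
    \label{HighOrder}
    -\ln\PPM_{l_j}(w)\le n_j/(200K)+o(n_j).
  \end{align}

  The forecast $\PPM(x_t|w)$ is the average of the forecasts
  $\PPM_k(x_t|w)$ with weights proportional to
  $\PPM_k(w)/[(k+1)(k+2)]$. By (\ref{LowOrders}) and (\ref{HighOrder}),
  the orders $k<k_j$ have total weight at most
  \begin{align}
    (l_j+2)^2\exp\big(-n_j/(200K)+o(n_j)\big)=o(1).
  \end{align}
  By (A), all other orders forecast $1/2$. So
  $\PPM(x_t|x_{t-m}^{t-1})\le1/2+o(1)$ for $n_j\le m<2n_j$. The mean in
  (\ref{Bad}) for $n=2n_j$ is thus at most $3/4+o(1)$.

  \emph{Counting.} For $t$ uniform in $[0,K')$, the type of its block
  and the numbers $\beta_1(t),\ldots,\beta_B(t)$ are independent and
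  uniform. So the positions $t$ treated above, for some $j$, have
  density $\frac12[1-(1-1/B)^B]-o(1)>0.3$. Each of them satisfies
  (\ref{Bad}) with probability $1-o(1)$. For large $r$, some choice of
  the bits $\xi_i$ therefore gives at least $K'/4$ such positions.
\end{proof}

\begin{Theorem}[failure of PPM]
  There is a computable stationary ergodic measure $P$ on
  $\{0,1\}^{\mathbb Z}$ such that $P(X_0|X_{-\infty}^{-1})=1$ almost
  surely, whereas with probability at least $1/4$,
  \begin{align}
    \label{Failure}
    \liminf_{n\to\infty}\frac1n\sum_{m=0}^{n-1}\PPM(X_0|X_{-m}^{-1})
    \le\frac45.
  \end{align}
  Hence neither $\PPM$ nor its Ces\`aro mean is an almost surely
  universal backward estimator.
\end{Theorem}
\begin{proof}
  Start with $K_0=1$ and iterate Proposition \ref{theoExtension}
  (extension step), finding each extension by exhaustive search. We
  obtain computable powers of two $K_0<K_1<\ldots$ and a computable
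  sequence $x_1,x_2,\ldots$ such that $x_t=x_{t\bmod K_g}$ whenever
  $K_g\nmid t$. Thus, for every $g$, the sequence differs from a
  $K_g$-periodic one only at multiples of $K_g$.

  It follows that the frequency of a string $v$ in $x_{i+1}^{i+n}$
  converges as $n\to\infty$, uniformly in $i$. The limit $P(v)$ lies
  within $\abs{v}/K_g$ of the frequency in the periodic sequence, where
  $\abs{v}$ is the length of $v$. These limits define a computable
  stationary measure $P$. It is ergodic because all points in its
  support have the same frequencies. The sequence has at most
  $K_g2^{n/K_g+1}$ substrings of length $n$, for every $g$. So $h_P=0$
  and $p(X_0)=1$ almost surely.

  Let $E_g$ be the event that the mean in (\ref{Failure}) is at most
  $4/5$ for some $n\in[K_g,K_{g+1})$. It depends on finitely many
  coordinates. The string $x_1^{K_{g+1}-1}$ recurs with period
  $K_{g+1}$, so (\ref{Bad}) gives $P(E_g)\ge1/4$. Hence infinitely many
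  events $E_g$ occur with probability at least $1/4$.
\end{proof}

Since $\PPM$ is universal in expectation, this refutes the almost sure
claim of \cite[Theorem 7]{Debowski23}. Convergence in mean, which
follows from (\ref{Cesaro}), is not affected. For finite alphabets,
Theorem \ref{theoMaximal} restores the claim once the code is
corrected.

We leave two questions open. The correction $Q$ need not be stationary
even if $R$ is. If it could be made stationary, then every Bayesian
prior on ergodic sources would have a small contamination whose
forecasts are strongly consistent for all sources. We also do not know
whether the iterated logarithms in Theorems \ref{theoMaximal} and
\ref{theoJump} are necessary.

\end{document}
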